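# Mixture Proportion Estimation with an Unknown Causal Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independence can replace irreducibility in mixture proportion estimation (MPE), but one has to know which independence holds, or assume that none arises by accident. We show that neither is necessary. We consider any number of classes and continuous features generated by an unknown causal graph with hidden confounders, where the label acts on an unknown subset of the features. We give a polynomial-time graphical criterion with the following property. If it holds, then for almost every choice of nonparametric mechanisms, the simplest graph that explains the unlabeled distributions determines the true proportions. If it fails, the proportions are not identifiable even when the graph is known. The unlabeled distributions reveal which case occurs. The criterion covers models with no conditional independence, and even models that impose no equality constraint on any single class. We also give a consistent estimator that does not use the graph.

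## 1 INTRODUCTION

In mixture proportion estimation, several unlabeled distributions are mixtures of the same classes, and the weights are to be recovered. These weights are an input to learning from positive and unlabeled data and to the correction of noisy labels. They are usually identified through irreducibility (Blanchard et al., 2010; Scott, 2015), which fails whenever the likelihood ratios between classes are bounded.

Hirose et al. (2026) proposed another route for two classes. If a class satisfies a given conditional independence (CI), it can be found by searching the signed combinations of the observed distributions for that CI. They also test the CI from unlabeled data. With unknown proportions, consistency of their test rests on an assumption that excludes spurious CI. Kanamori et al. (2026) allow many classes, each independent on some unknown pair of coordinates. They assume a no-cancellation condition, which they support by a dimension count for finite tables.

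Earlier results use known independences (Hui and Walter, 1980; Hall and Zhou, 2003; Allman et al., 2009), known proxies (Kuroki and Pearl, 2014), or large sparse graphs of discrete variables (Gordon et al., 2023; Mazaheri et al., 2023).

Two questions remain. Which causal structures identify the proportions? Does the structure have to be known? Standard faithfulness theorems (Meek, 1995) do not answer the second question. They concern one generic distribution, whereas MPE searches a continuum of signed mixtures for a distribution with special structure. Moreover, the classes may share most of their mechanisms, so they cannot be perturbed independently.

We prove the following.

- When the classes have unrelated mechanisms, any equality constraint of any causal graph certifies that a combination is a pure class (Theorem 1).
- When the classes share an unknown graph and some of their mechanisms, a graphical criterion decides whether the simplest explanation recovers the proportions (Theorem 2).
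- When the criterion fails, knowing the graph does not restore identifiability (Theorem 3).
- Under the criterion, the proportions can be estimated consistently without the graph (Theorem 4).

We build on the nested Markov model (Tian and Pearl, 2002; Evans, 2018; Richardson et al., 2023) and on densely connected pairs (Shpitser et al., 2018). The parity constructions in our proofs adapt those of Evans (2018, 2021). Choosing the simplest graph is a familiar principle in causal discovery (Raskutti and Uhler, 2018). All proofs are in the appendix.

## 2 PROBLEM SETTING

Let $Y\in\{1,\dots,K\}$ be the label, $K\ge2$, and let $X=(X_v)_{v\in V}\in[0,1]^V$ be the features. We observe samples from the densities
$$U_i=\sum_{y=1}^K\theta_{iy}P_y,\qquad i=1,\dots,K,$$
where $\Theta=(\theta_{iy})$ is an unknown invertible row-stochastic matrix. For $K=2$ this includes the unlabeled-unlabeled and positive-unlabeled settings.

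An invertible row-stochastic matrix $\Theta'$ is *admissible* if the densities $q=\Theta'^{-1}U$ are strictly positive. Then $q=\gamma P$, where $\gamma=\Theta'^{-1}\Theta$ has unit row sums. We call $q_k$ *mixed* if row $k$ of $\gamma$ has at least two nonzero entries. Unless $\gamma$ is a permutation matrix, some $q_k$ is mixed.

**Graphs.** A graph $G$ has vertex set $V\cup\{Y\}$, acyclic directed edges, and a bidirected edge between any two features that share a hidden cause. No directed edge enters $Y$ and no bidirected edge meets it. Thus changing the class prior leaves the $P_y$ unchanged. We write $V_Y$ for the set of children of $Y$.

For a vertex set $S$, let $\mathrm{fa}(S)$ consist of $S$ and its parents. Let $\mathrm{sk}(S)$ be its *sinks*, the members with no child in $S$. We call $S$ *connected* if it is connected by bidirected edges within $S$. Its connected components are its *districts*.

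**Mechanisms.** The hidden causes $u$ are independent and uniform on $[0,1]$. Each feature has a conditional density $p_v=e^{f_v}/\int e^{f_v}dx_v$. Here $f_v$ is a continuous function of $x_v$, the parents of $v$, and the hidden causes of $v$. In particular, it depends on $y$ only when $v\in V_Y$. Put
$$Q_S=\int\prod_{v\in S}p_v\,du\quad(S\subseteq V),\qquad P_y=Q_V(\cdot,y).\tag{1}$$
The $P_y$ are positive and continuous. Hence irreducibility fails, and every row-stochastic matrix near $\Theta$ is admissible.

Let $\mathcal F$ be the space of tuples $f=(f_v)$ with the supremum norm. The next assumption specifies what we mean by almost every mechanism.

**Assumption 1.** $f$ is drawn from a Gaussian measure with full support on $\mathcal F$.

The measure is otherwise arbitrary and need not be known. Independent Gaussian processes with squared-exponential kernels are an example.

**Constraints.** The functions (1) satisfy the following rules (Tian and Pearl, 2002). Each $Q_S$ depends only on $\mathrm{fa}(S)$, $Q_\emptyset=1$, and
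$$\int Q_S\,dx_b=Q_{S\setminus b}\quad(b\in\mathrm{sk}(S)),\qquad Q_S=\prod_{D\text{ district of }S}Q_D.\tag{2}$$
A set is *reachable* if it arises from $V$ by repeatedly deleting a sink or passing to a district. A positive tuple $q$ *fits* $G$ if there are positive functions $Q_S$, indexed by the reachable sets, that obey these rules and have $Q_V(\cdot,k)=q_k$. This is the nested Markov model. It includes the CIs implied by $G$ and, for finite state spaces, all other equality constraints (Evans, 2018).

In a topological order, (2) gives
$$Q_D=\prod_{v\in D}Q_{S_{\le v}}/Q_{S_{<v}}.$$
Hence each reachable $Q_S(\cdot,k)$ is an *expression* in $q_k$, meaning that it is obtained by finitely many integrations, products and quotients.

A *witness* for a vertex set $A$ is a connected set $C$ with
$$\mathrm{sk}(C)\subseteq A\subseteq\mathrm{fa}(C).$$
A witness always contains the last vertex of $A$ in any topological order. The sets that have a witness form the family $\mathcal A(G)$ of *parameterizing sets* (Evans, 2018). Its two-element members are the *densely connected pairs*. Every other set gives a constraint.

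**Lemma 1.** Let $A\notin\mathcal A(G')$ be nonempty. There are a feature $w\in A$, a vertex $a\in A\setminus w$, a set $B\subseteq V\setminus A$, and an expression $R(q_k)$ in the margin $\int q_k\,dx_w$ with the following property. Whenever $q$ fits $G'$,
$$\Psi(q_k):=\int\frac{q_k}{R(q_k)}\,dx_B\quad\text{does not depend on }\begin{cases}x_a,&a\ne Y,\\ k,&a=Y.\end{cases}\tag{3}$$
Membership in $\mathcal A(G')$ can be decided in polynomial time.

## 3 MIXTURE PROPORTION ESTIMATION WITH UNKNOWN CLASS-SPECIFIC GRAPHS

In this section only, each class has its own graph on $V$ and its own mechanisms. Assumption 1 is imposed on the collection of all these mechanisms. Some of the graphs may be complete, so some classes may have no structure.

**Theorem 1 (No spurious constraints).** Almost surely, the following holds for all real $\gamma_1,\dots,\gamma_K$ with sum one. If $\sum_y\gamma_yP_y$ is positive and fits a graph on $V$ in which some nonempty set is not parameterizing, then exactly one $\gamma_y$ is nonzero.

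Every statement $X_a\perp\!\!\!\perp X_w\mid X_S$ is the model of such a graph. One may therefore search all statements and all positive combinations at once, and every exact solution is a true class. If the graph of each class implies some constraint, this recovers all the classes.

## 4 MIXTURE PROPORTION ESTIMATION WITH AN UNKNOWN GRAPH AND SHARED MECHANISMS

We return to model (1). A constraint no longer certifies purity. For example, in $Y\to1\to2\to3$, every mixture satisfies $X_1\perp\!\!\!\perp X_3\mid X_2$. We need to determine when mixing destroys a constraint.

Let $G^+$ be $G$ with a bidirected edge added between every two children of $Y$. A **new pair** is a pair of vertices, possibly including $Y$, that is densely connected in $G^+$ but not in $G$. By Lemma 1, its existence can be checked in polynomial time.

An *explanation* of $U$ is a pair $(\Theta',G')$ such that $\Theta'$ is admissible and $\Theta'^{-1}U$ fits $G'$. The causal order, the hidden confounders and the children of $Y$ in $G'$ are all unrestricted. Define the complexity
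$$c(G')=\Bigl(\#\{A\in\mathcal A(G'):Y\notin A\},\ \ \#\{v\in V:\{Y,v\}\in\mathcal A(G')\}\Bigr),$$
ordered lexicographically. Let $\mathcal S(U)$ be the set of matrices that occur in explanations of least complexity. It depends only on the observed distributions.

**Theorem 2 (Identification without the graph).** Under Assumption 1, almost surely, the following holds for every $\Theta$. The least complexity is $c(G)$, and:

(i) If $G$ has a new pair, $\mathcal S(U)$ consists exactly of the column permutations of $\Theta$.

(ii) If $G$ has no new pair, $\mathcal S(U)$ consists of all admissible matrices.

Thus the rule either returns the true proportions or reports that the constraints exclude nothing. The ambiguity in (ii) belongs to the problem itself.

**Theorem 3 (Necessity).** Suppose $G$ has no new pair.

(i) For every $f$ and every admissible $\Theta'$, the tuple $\Theta'^{-1}U$ fits $G$.

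(ii) If $f$ is infinitely differentiable, then for every row-stochastic $\Theta'$ sufficiently near $\Theta$, the tuple $\Theta'^{-1}U$ has the form (1) for the same graph $G$, with measurable mechanisms bounded away from zero and infinity.

**Graphs without hidden causes.** Here dense connection in $G$ is adjacency. There is no new pair exactly when the children of $Y$ can be ordered so that $\mathrm{fa}(c_1)\subseteq\dots\subseteq\mathrm{fa}(c_m)$. This is the condition that $Y$ be removable in the sense of Mokhtarian et al. (2021). Every other such graph identifies the proportions.

**Identification without CI.** Take $1\to2\to3\to4$, $1\to3$ and $2\leftrightarrow4$, with $V_Y=V$. This graph implies no CI, but $\{1,4\}$ is a new pair.

**Identification without a constraint on any class.** Take $Y\to1\to2\to3$, $Y\to2$ and $1\leftrightarrow3$. This graph implies no CI and no equality constraint on an individual $P_y$. Nevertheless, $\{Y,3\}$ is a new pair. The proportions are identified because
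$$\int P_y(x_1)\,P_y(x_3\mid x_1,x_2)\,dx_1$$
is the same in every class. By Theorem 2, this invariance need not be known in advance.

## 5 ESTIMATION WITHOUT THE TRUE GRAPH

For each graph $G'$, fix one expression for each reachable $Q_S$. Let $\Delta_{G'}(q)$ be the largest violation, in supremum norm, of the rules that define fitting. Then $q$ fits $G'$ exactly when $\Delta_{G'}(q)=0$.

Let $\mathcal T$ be a compact set of invertible row-stochastic matrices containing $\Theta$, and let $0<\kappa<\min_{y,x}P_y(x)$. Let $\hat U$ be continuous density estimates with $\|\hat U-U\|_\infty=o_p(\eta_n)$, where $\eta_n\to0$. For Hölder densities and $n$ observations per mixture, boundary-corrected kernel estimates and $\eta_n=1/\log n$ suffice.

Among the pairs satisfying
$$\Theta'\in\mathcal T,\qquad \Theta'^{-1}\hat U\ge\kappa,\qquad \Delta_{G'}(\Theta'^{-1}\hat U)\le\eta_n,$$
choose one of least complexity, and call its matrix $\hat\Theta$. If there is no such pair, choose $\hat\Theta$ arbitrarily.

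**Theorem 4 (Consistency).** If $G$ has a new pair, then for almost every $f$, $\hat\Theta$ converges in probability to $\Theta$ up to a permutation of columns.

## 6 CONCLUSIONS AND DISCUSSIONS

For causal models of the form (1), we have determined when the mixture proportions are identifiable, and shown that knowledge of the graph is unnecessary for identification. CI is one of several kinds of constraint that can identify them.

The results have limits. They hold for almost every mechanism, so they provide no uniform rate. They require continuous features and a label with no causes in the graph. The criterion takes polynomial time, but the estimator searches over all graphs. An efficient search and finite-sample guarantees remain open.

## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 37.

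Blanchard, G., Lee, G., and Scott, C. (2010). Semi-supervised novelty detection. *JMLR*, 11.

Bogachev, V. I. (1998). *Gaussian Measures*. AMS.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Ann. Statist.*, 46.

Evans, R. J. (2021). Dependency in DAG models with hidden variables. *UAI*.

Evans, R. J. and Richardson, T. S. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25.

Gordon, S. L., Mazaheri, B., Rabani, Y., and Schulman, L. (2023). Causal inference despite limited global confounding via mixture models. *CLeaR*.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.*, 31.

Hirose, Y., Narahara, A., and Kanamori, T. (2026). Mixture proportion estimation and weakly-supervised kernel test for conditional independence. *AISTATS*. arXiv:2604.07191.

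Hui, S. L. and Walter, S. D. (1980). Estimating the error rates of diagnostic tests. *Biometrics*, 36.

Hunt, B. R., Sauer, T., and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS*, 27.

Kanamori, T., Hirose, Y., and Yamamoto, S. (2026). Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*, 101.

Mazaheri, B., Gordon, S., Rabani, Y., and Schulman, L. (2023). Causal discovery under latent class confounding. Preprint.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.

Mokhtarian, E., Akbari, S., Ghassami, A., and Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. *KDD Workshop on Causal Discovery*.

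Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7.

Richardson, T. S., Evans, R. J., Robins, J. M., and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.*, 51.

Scott, C. (2015). A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*.

Shpitser, I., Evans, R. J., and Richardson, T. S. (2018). Acyclic linear SEMs obey the nested Markov property. *UAI*.

Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. *UAI*.

# Appendix

## A GRAPHICAL LEMMAS

**Proof of Lemma 1.** Let $w$ be the last vertex of $A$ in a topological order of $G'$ that begins with $Y$. Starting from $S=V$, repeat the following.

1. If $S$ has a sink outside $A$, integrate it out.
2. Otherwise, if $S$ is disconnected, divide $Q_S$ by the factors of the districts not containing $w$, and replace $S$ by the district of $w$.

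The final $S$ is connected and has its sinks in $A$. Every witness for $A$ stays inside $S$. Hence $A\in\mathcal A(G')$ exactly when $A\subseteq\mathrm{fa}(S)$, which gives the algorithm.

If $A\notin\mathcal A(G')$, choose $a\in A\setminus\mathrm{fa}(S)$. Let $B$ be the set of integrated vertices and $R$ the product of the divisors. No divisor depends on a previously integrated variable, so $Q_S=\Psi$. This gives (3).

From the first division onward, $w$ is last in $S$, and each divisor is a product of district factors of $S\setminus w$. Inductively, (2) computes these factors from $\int q_k\,dx_w$. ∎

**Lemma 2.** Let $G^+$ be obtained from an acyclic mixed graph $G$ by adding bidirected edges. If the two graphs have the same densely connected pairs, then $\mathcal A(G^+)=\mathcal A(G)$.

*Proof.* Clearly $\mathcal A(G)\subseteq\mathcal A(G^+)$. Write $\langle v\rangle$ for the largest $G^+$-connected set whose only sink is $v$. If $u\in\langle v\rangle$, then $\langle u\rangle\subseteq\langle v\rangle$.

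Let $F$ be a $G^+$-witness for $A$. We may enlarge it to $\bigcup_{v\in F}\langle v\rangle$. Let $T$ consist of the $v\in F$ that lie in no $\langle v'\rangle$ with $v'\in F\setminus v$. Then $F=\bigcup_{v\in T}\langle v\rangle$.

We use one observation. If $u,v\in T$ and $u$ has a child in $\langle v\rangle$, then no $G^+$-connected set with sinks in $\{u,v\}$ contains both vertices. Otherwise its union with $\langle v\rangle$ would have only the sink $v$, forcing $u\in\langle v\rangle$.

Each of the following pairs is densely connected in $G^+$. Choose a $G$-witness for it.

1. Each pair $u,v\in T$ for which $\langle u\rangle\cup\langle v\rangle$ is $G^+$-connected. The witness contains both vertices. If it missed $u$, it would lie in $\langle v\rangle$ and contain a child of $u$, contrary to the observation.
2. For each $u\in T\setminus A$, a pair $u,v$ with $v\in T$ and a child of $u$ in $\langle v\rangle$. Such a $v$ exists because $u\notin\mathrm{sk}(F)$. The witness contains $v$. By the observation it omits $u$, so it contains a child of $u$.
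3. For each $u\in A\setminus T$, a pair $u,v$ with $v\in T$ and $u\in\mathrm{fa}(\langle v\rangle)$. The witness contains $v$.

Let $C$ be the union of $T$ and these witnesses. It is $G$-connected by item 1. Its sinks lie in $T\cup A$, and item 2 excludes $T\setminus A$. Item 3 gives $A\subseteq\mathrm{fa}(C)$. ∎

We also use the following *closure property*. Let $F$ be maximal among the $G^+$-connected sets with sinks in a given set. Then every connected $C$ that meets $F$ and has $\mathrm{sk}(C)\subseteq\mathrm{fa}(F)$ is contained in $F$. Indeed, $F\cup C$ is connected and $\mathrm{sk}(F\cup C)\subseteq\mathrm{sk}(F)$.

## B PERTURBATION OF THE MECHANISMS

The main difficulty is that $\gamma$ may depend on $f$. We show that a constraint that holds for some $\gamma$ must survive a large class of perturbations of $f$ with $\gamma$ held fixed.

### B.1 Operations and probes

Attach finitely many extra coordinates to the features and hidden causes. Each is either uniform on a finite set or a *flag* $\omega$ with law Bernoulli$(\epsilon)$. A *sign* is a coordinate uniform on $\{\pm1\}$. Integrals now include these laws, and the mechanisms initially ignore the new coordinates.

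Let $C$ be connected in $G$, and let
$$h=\sum_j\prod_{v\in C}t_{jv}\phi_{jv}$$
be a finite sum. The $t_{jv}$ are real parameters, and $\phi_{jv}$ is a continuous function of the enlarged arguments of $p_v$. Thus a term can involve every vertex of $\mathrm{fa}(C)$.

At each sink $v$ of $C$, we require $\phi_{jv}$ to have mean zero in an extra coordinate of $v$ that the current mechanism of $v$ does not involve. In at most one operation per vertex, $\phi_{jv}$ may instead be $1/p_v-1$ times a function of the parents, where $p_v$ is the original mechanism.

The *operation $1+h$ on $C$* is carried out in three steps.

1. For each $j$ and each non-sink $v$, attach a new sign to $v$. Multiply both $\phi_{jv}$ and $\phi_{jv'}$ by it, for one child $v'\in C$ of $v$. This leaves $h$ unchanged.
2. Choose a bidirected spanning tree of $C$. For each $j$ and each tree edge $e$, attach a sign $\sigma_{je}$ to a hidden cause shared by its endpoints.
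3. Multiply the mechanism of each $v\in C$ by $1+\sum_jt_{jv}\phi_{jv}\prod_{e\ni v}\sigma_{je}$.

The mean-zero conditions keep every mechanism normalized. In the exceptional case, integrate the extra coordinates first and use $\int p_v(1/p_v-1)\,dx_v=0$.

Now expand the product of the multipliers and average over the $\sigma_{je}$. A term survives only if each index $j$ is chosen at all vertices of $C$ or at none. Hence the operation multiplies the integrand defining $P_y$ by exactly $1+h$.

Fix a constraint (3). A *probe* is a finite sequence of operations, together with a distinguished flag $\omega_*$ of $w$. Its terms may depend on $\epsilon$ only through centered flags $\omega-\epsilon$, and must satisfy:

- **(P1)** Every term of every $h$ has a flag or a centered flag as a factor.
- **(P2)** Every term involving $\omega_*$ has all the flags of vertices in $B$ as factors.

Set $\epsilon=0$, so that integration sets flags to zero, although densities can still be evaluated at flag value one. Let $\bar P_y$ be the resulting densities, and put $\bar q=\gamma\bar P$. The *response* is
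$$L_k=\int\frac{\bar q_k|_{\omega_*=1}-\bar q_k|_{\omega_*=0}}{R(\bar q_k)}\,d\bar x_B.\tag{4}$$
In this outer integral and in its free arguments, all other flags are held at one.

A parameter value $t$ is *accessible* for given rows if it can be joined to $0$ by a path along which the margins $\int\bar q_k\,d\bar x_w$ of those rows stay positive. The responses are analytic on the accessible set. The mechanisms themselves need not stay positive.

**Lemma 3.** Almost surely, the following holds for every $\gamma$ and every probe. Suppose (3) holds for a positive row $q_k$ (if $a\ne Y$) or for two positive rows $q_k,q_l$ (if $a=Y$). Then at every accessible $t$, $L_k$ does not depend on the coordinates of $a$ in the first case, and $L_k=L_l$ in the second.

The lemma holds in the models of both Section 3 and Section 4. Its last step follows the idea of prevalence (Hunt et al., 1992).

### B.2 Proof of Lemma 3

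Suppose the hypothesis holds and the conclusion fails at $(f^0,\gamma^0)$. We find a neighborhood of $f^0$ in which almost no $f$ satisfies (3) with positive rows and $\gamma$ near $\gamma^0$. This suffices, because countably many such product neighborhoods cover all the failures, and there are finitely many constraints.

By analyticity, some difference of two response values that should vanish is not identically zero near $t=0$. Restrict it to a real line $t=\tau t^*$ on which it is nonzero, and call the resulting holomorphic function $\varphi(\tau)$.

**Step 1: copies.** Take $J=K^2+1$ copies of the probe, with separate extra coordinates and parameters $\tau_1t^*,\dots,\tau_Jt^*$. In each operation, replace $h$ by the sum of its copies.

Choose $r>0$ so small that, on a neighborhood of the closed complex polydisc $\mathbb D=\{|\tau_j|\le r\text{ for all }j\}$, all multipliers are close to one and all denominators stay away from zero, uniformly in $\epsilon$. Choose it also so that
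$$\beta_0:=\min_{|\tau|=r}|\varphi(\tau)|>0.$$

Let $\epsilon>0$, and let $m$ be the number of flags of one copy attached to $B$. Evaluate $\Psi$ with the free flags of copy $j$ equal to one and those of the other copies equal to zero. Take its difference in the flag $\omega_*$ of copy $j$, and divide by $\epsilon^m$.

The function $R$ does not depend on $\omega_*$. By (P2), the integrand vanishes unless all $m$ flags equal one, an event of probability $\epsilon^m$. The integrated flags of the other copies are zero with probability tending to one, and by (P1) those copies then have no effect in the limit. So, as $\epsilon\to0$, this quantity converges to (4) at $\tau_jt^*$, uniformly on $\mathbb D$.

Now take the difference that defines $\varphi$. For a fixed small $\epsilon>0$, we obtain finite linear combinations $\Phi_j$ of values of $\Psi$ that vanish whenever (3) holds, with
$$\sup_{\mathbb D}|\Phi_j(\tau)-\varphi(\tau_j)|<\beta_0,\qquad j=1,\dots,J.\tag{5}$$

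**Step 2: removing the extra coordinates.** Regard the finite set of extra states of each variable as the vertices of a simplex. Extend the logarithms of the multipliers multi-affinely to these simplices.

For each variable, choose a continuous map $\zeta_n$ from $[0,1]$ to its simplex. On each interval $[i/n,(i+1)/n]$, let it stay at each vertex $z$ for a fraction $(1-1/n)\Pr(z)$ of the time. Put $\iota_n(x)=(x,\zeta_n(x))$. The image of Lebesgue measure under $\iota_n$ converges weakly to the enlarged product measure. Every enlarged state is a limit of points $\iota_n(x^n)$.

Add the log-multipliers, composed with the maps $\iota_n$, to $f^0$. Every expression in the resulting mechanisms equals the corresponding enlarged expression composed with $\iota_n$, up to an error that tends to zero uniformly. This follows by induction. Products and quotients commute with composition, and integrals of a continuous function on a compact space converge uniformly in its remaining arguments.

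Replace the evaluation points coordinatewise by the points $x^n$. For large $n$, (5) then holds for a holomorphic perturbation $f^0+\psi(\tau)$ of the original model, with $\psi(0)=0$. The $\Phi_j$ still vanish whenever (3) holds.

A Gaussian measure with full support has a dense Cameron–Martin space, and translations by elements of this space preserve null sets (Bogachev, 1998). Truncate the Taylor series of $\psi$ and approximate its coefficients. We may thus assume that $\psi$ is a polynomial with coefficients in the Cameron–Martin space. By continuity, (5) persists when $f^0$ is replaced by any $f$ in an open neighborhood $\mathcal O$, and $\gamma^0$ by any $\gamma$ in a compact neighborhood $\mathcal W$.

**Step 3: dimension.** Fix $f\in\mathcal O$. For each $\gamma\in\mathcal W$, (5) keeps the common zeros of the $\Phi_j$ away from the boundary of $\mathbb D$. They form a compact complex analytic set, so there are finitely many.

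The real analytic set of solutions $(\tau,\gamma)$ therefore has dimension at most $K^2<J$. Its projection to $\tau\in\mathbb R^J$ is Lebesgue null.

**Step 4: Fubini.** Let $\mathcal E$ be the Borel set of mechanisms at which (3) holds, with positive rows, for some $\gamma\in\mathcal W$. By Step 3 and Fubini's theorem, for almost every small real $\tau$ the set
$$\{f\in\mathcal O:f+\psi(\tau)\in\mathcal E\}$$
is null. Hence $\mathcal E\cap(\mathcal O+\psi(\tau))$ is null. For small $\tau$, the set $\mathcal O+\psi(\tau)$ is a neighborhood of $f^0$. ∎

## C PROOFS FOR THE MPE WITH AN UNKNOWN GRAPH

In Sections C.1–C.3 we work on the event of Lemma 3. For a constraint belonging to $A\subseteq V$, put $s_w=\omega_*-\epsilon$, attach a sign $s_v$ to each $v\in A\setminus w$, and write $s_{A'}=\prod_{v\in A'}s_v$. Since $A\cap B=\emptyset$, these coordinates are free arguments of (4).

### C.1 Constraints on one class

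**Lemma 4.** Let $F_0,\dots,F_m$ be disjoint connected sets of $G$, each meeting $V_Y$, with union $F$. Suppose that $A\subseteq\mathrm{fa}(F)\setminus Y$ and that one of the following holds:

(a) $F\subseteq A$;

(b) $m\ge1$, $\mathrm{fa}(F_0)=\mathrm{fa}(F)$, and $\mathrm{sk}(F)\cup(F\setminus F_0)\subseteq A$.

Then no positive mixed $q_k$ satisfies a constraint (3) belonging to $A$.

*Proof.* Number the classes so that $\gamma_{k1}>0$ and $\gamma_{k2}\ne0$. Choose $c_i\in F_i\cap V_Y$.

(a) Partition $A$ into sets $A_i$ with $F_i\subseteq A_i\subseteq\mathrm{fa}(F_i)$. Attach a flag $\omega_i$ to $c_i$. For each $i$, apply
$$1+(\alpha-1)\mathbf 1\{y\ne1\}(\omega_i-\epsilon)\ \text{ on }\{c_i\},\qquad 1+\beta\,\mathbf 1\{y=2\}\,\omega_is_{A_i}\ \text{ on }F_i.\tag{6}$$
No flag is attached to $B$, so this is a probe.

For small $\delta>0$, the values $\alpha=\delta$ and $\beta=\delta^{-1/2}$ are accessible. First decrease $\alpha$ from $1$ to $\delta$ with $\beta=0$. When $j$ of the flags $\omega_i$ equal one, the density is
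$$\alpha^jq_k+(1-\alpha^j)\gamma_{k1}P_1>0.$$
Then increase $\beta$. The density is $q_k$ if $j=0$, and $\gamma_{k1}P_1+O(\delta^{1/2})>0$ otherwise.

Let $w\in A_{i_*}$. At the chosen values, the numerator of (4) is
$$\gamma_{k2}P_2\,\delta^{1/2}s_{A_{i_*}\setminus w}\prod_{i\ne i_*}\bigl(\delta+\delta^{1/2}s_{A_i}\bigr).$$
It has the sign of $\gamma_{k2}s_{A\setminus w}$. Since $R>0$, the response changes sign with $s_a$. This contradicts Lemma 3.

(b) Each vertex of $\mathrm{sk}(F_0)\setminus A$ has a child in $F\setminus F_0$. We can therefore partition
$$I=(\mathrm{sk}(F_0)\setminus A)\cup(F\setminus F_0)$$
into sets $I_1,\dots,I_m$ with $F_i\subseteq I_i\subseteq\mathrm{fa}(F_i)$. Attach further signs $z_v$ to the vertices of $I$.

For $i\ge1$, apply (6) with $z_{I_i}$ in place of $s_{A_i}$. Then apply $1+\mathbf 1\{y=2\}s_Az_I$ on $F_0$. This is permitted because $\mathrm{sk}(F_0)\subseteq A\cup I\subseteq\mathrm{fa}(F_0)$. Again no flag is attached to $B$.

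The last operation does not change the margin over $w$, so the same $\alpha,\beta$ are accessible. The numerator of (4) is now
$$\gamma_{k2}P_2\,s_{A\setminus w}\prod_{i\ge1}\bigl(\delta z_{I_i}+\delta^{1/2}\bigr).$$
The product is positive for all $z$, which gives the same contradiction. ∎

**Proof of Theorem 1.** Every mechanism may depend on the class. Given a constrained set $A$, apply the proof of Lemma 4(a) with the $F_i$ equal to the singletons of $A$. These operations use no edges, so they are available in every class graph. ∎

### C.2 Constraints across classes

**Lemma 5.** Suppose that no pair of features is new, that $\gamma$ is invertible but not a permutation, and that $q=\gamma P$ fits $G'$. If $\{Y,w\}\in\mathcal A(G^+)$, then $\{Y,w\}\in\mathcal A(G')$.

*Proof.* Otherwise (3) holds with this $w$ and $a=Y$.

**Step 1: structure.** Let $F$ be the largest $G^+$-connected set whose only sink is $w$. It meets $V_Y$, and so does each of its $G$-districts. Let $F_0$ be the $G$-district of $w$ in $F$, and put $I_0=\mathrm{sk}(F_0)\setminus w$. Let $\partial F$ consist of the vertices outside $F$ joined to $F$ by a bidirected edge of $G^+$. Then $V_Y\subseteq F\cup\partial F$. We need three facts.

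*We have $\mathrm{fa}(F_0)=\mathrm{fa}(F)$.* Each feature $v\in\mathrm{fa}(F)\setminus w$ is densely connected to $w$ in $G^+$, hence in $G$. By the closure property, its $G$-witness lies in $F$, and thus in $F_0$. Also $Y\in\mathrm{fa}(F_0)$.

*Each $e\in\partial F$ is a sink of a $G$-witness $W_e$ for $\{e,w\}$.* The set $F\cup\{e\}$ is a $G^+$-witness, so a $G$-witness exists. If $e$ were not one of its sinks, that witness would lie in $F$ and contain a child of $e$. Then $F\cup\{e\}$ would contradict the maximality of $F$.

*If $I_0\ne\emptyset$, some other district $F_1$ has $I_0\subseteq\mathrm{fa}(F_1)$.* The set $F'=F\setminus F_0$ is nonempty and $G^+$-connected, and $I_0\subseteq\mathrm{fa}(F')$. Lemma 2, applied to the graphs on $V$, gives a $G$-witness for $\mathrm{fa}(F')\setminus Y$. This witness contains the last vertex of $F'$. By the closure property it lies in $F$, and hence in a district $F_1\ne F_0$.

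**Step 2: the probe.** It has three parts.

1. If $I_0\ne\emptyset$, attach a flag $\omega$ to some $c\in F_1\cap V_Y$. Attach coordinates $z_v$, uniform on $\mathbb Z_3$, to the vertices of $I_0\cup F_1$, and put $\zeta=\sum z_v\bmod3$. A function of $\zeta$ with sum zero has mean zero in each $z_v$, so it is a sum of products of mean-zero functions. At $\epsilon=0$, an operation on $\{c\}$ followed by one on $F_1$ can therefore multiply class $y$ by $\lambda_y(\zeta)$ when $\omega=1$, and by one when $\omega=0$. The first sets the mean of $\lambda_y$, and the second sets its variation. All $\lambda_y\in\mathbb R^3$ near $(1,1,1)$ are obtained at values accessible for all rows.
2. For each $e\in\partial F$, attach a flag $\omega_e$ to $w$, and apply $1+(\omega_e-\epsilon)(1/p_e-1)$ on $W_e$.
3. On $F_0$, apply $1+(\omega_*-\epsilon)\,\omega\,g_y(x)\,\xi_y(\zeta)$. Here $g_y$ is any polynomial in the features of $\mathrm{fa}(F)$, and $\xi_y\in\mathbb R^3$ has sum zero.

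If $I_0=\emptyset$, omit part 1 and read $\omega=\lambda_y=\xi_y=1$. The only flag that can belong to $B$ is $\omega$, so (P2) holds. Parts 2 and 3 do not change the margin over $w$, so their coefficients do not affect accessibility.

With all flags equal to one, part 2 cancels $p_e$ for every $e\in\partial F$. The remaining integral over $u$ factors as $Q_F\,Q_*$, where $Q_*=Q_{V\setminus(F\cup\partial F)}$ is positive and does not depend on $y$.

The identity $L_k=L_l$ from Lemma 3 is linear and continuous in $(g_y)$. By polynomial approximation, it therefore holds for $g_y=b_y/Q_F(\cdot,y)$, with any constants $b_y$. For this choice,
$$L_k=\int\frac{Q_*}{R(\bar q_k)}\sum_y\gamma_{ky}\,b_y\,\lambda_y(\zeta)\,\xi_y(\zeta)\,d\bar x_B.\tag{7}$$

**Step 3: contradiction.** Take a mixed row $k$, and number the classes so that $\gamma_{k1}\gamma_{k2}\ne0$. Columns 1 and 2 of $\gamma$ are linearly independent. Hence there are a row $l$ and a vector $b$ supported on $\{1,2\}$ with $(\gamma b)_k=1$ and $(\gamma b)_l=0$.

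If $I_0=\emptyset$, (7) gives $L_k>0=L_l$, a contradiction.

Otherwise let $\nu=\lambda_1\times\lambda_2$ be the cross product in $\mathbb R^3$. Put $\xi_1=\nu\lambda_2$ and $\xi_2=\nu\lambda_1$, with products taken entrywise. Both vectors have sum zero. By (7), $L_l=0$, and so
$$\int\frac{Q_*}{R(\bar q_k)}\,(\nu\lambda_1\lambda_2)(\zeta)\,d\bar x_B=0\tag{8}$$
for all $\lambda$ near one.

Equation (8) involves only row $k$. Its left side is analytic on the open convex set
$$\Bigl\{\lambda:\ \sum_y\gamma_{ky}\lambda_y(\zeta)P_y(x)>0\ \text{ for all }x,\zeta\Bigr\},$$
so (8) holds throughout this set. For small $\delta>0$, the set contains the point
$$\gamma_{k1}\lambda_1=(1,-\delta,1),\qquad\gamma_{k2}\lambda_2=(-\delta,1,1),\qquad\lambda_y=0\quad(y>2).$$
At that point,
$$\nu\lambda_1\lambda_2=(\gamma_{k1}\gamma_{k2})^{-2}\bigl(\delta(1+\delta),\ \delta(1+\delta),\ 1-\delta^2\bigr).$$
All three entries are positive, which contradicts (8). ∎

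### C.3 Proof of Theorem 2

The pair $(\Theta,G)$ is an explanation, as are its column permutations. Let $(\Theta',G')$ be any explanation, and put $\gamma=\Theta'^{-1}\Theta$.

First, every $A\subseteq V$ in $\mathcal A(G)$ belongs to $\mathcal A(G')$. Otherwise apply $1+s_A$ on a $G$-witness for $A$. The response is $s_{A\setminus w}\Psi(q_k)$, which changes sign with $s_a$, contrary to Lemma 3. We now distinguish three cases.

**$\gamma$ is a permutation.** Suppose $\{Y,w\}\in\mathcal A(G)\setminus\mathcal A(G')$. Apply $1+\mathbf 1\{y=1\}(\omega_*-\epsilon)$ on a $G$-witness. Exactly one row has a nonzero response, contrary to Lemma 3. Hence $c(G')\ge c(G)$.

**$\gamma$ is not a permutation, and a pair of features $\{a_0,w_0\}$ is new.** Let $w_0$ be the later vertex in a topological order of $G$. Let $F$ be the union of all $G^+$-witnesses for the pair, which is itself a witness. It is not $G$-connected. So its $G$-districts $F_0\ni w_0,F_1,\dots,F_m$ have $m\ge1$, and all of them meet $V_Y$.

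If $w_0\in A\subseteq\mathrm{fa}(F)$, then every $G$-witness for $A$ contains $w_0$. By the closure property, it lies in $F_0$.

- If $\mathrm{fa}(F_0)\ne\mathrm{fa}(F)$, take $A=\mathrm{fa}(F)\setminus Y$. It has no $G$-witness, and Lemma 4(a) applies.
- If $\mathrm{fa}(F_0)=\mathrm{fa}(F)$, take $A=\{a_0,w_0\}\cup(F\setminus F_0)$. A $G$-witness would have its sinks in $A\cap F_0\subseteq\{a_0,w_0\}$, and would thus be a witness for the new pair. So none exists, and Lemma 4(b) applies.

In both cases $A\in\mathcal A(G')\setminus\mathcal A(G)$. Hence $c(G')>c(G)$.

**$\gamma$ is not a permutation, and no pair of features is new.** Lemma 5 gives $c(G')\ge c(G)$, with strict inequality if some pair $\{Y,w\}$ is new.

Thus the least complexity is $c(G)$. If there is a new pair, only permutations attain it, which proves (i). Part (ii) follows from Theorem 3(i), which is proved independently below. ∎

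### C.4 Proof of Theorem 3

(i) We use the following published result (Evans, 2018; Evans and Richardson, 2019). For finite state spaces of sizes $d_v$, the hidden-variable model and the nested Markov model of a graph have the same Zariski closure. This closure is irreducible and has dimension
$$\sum_{A\in\mathcal A(G)}\prod_{v\in A}(d_v-1).$$
It depends on the hidden causes only through the bidirected edges.

By Lemma 2, the closures for $G\subseteq G^+$ have the same dimension, so they coincide. Call this variety $Z$.

First suppose the mechanisms are constant on the cells of a finite feature grid. If $\gamma$ is row-stochastic, the joint law $(\gamma P)_k(x)/K$ belongs to the model of $G^+$. To see this, let a hidden cause of all of $V_Y$ contain one draw $Y^{(k)}$ from each row of $\gamma$. When the label is $k$, let every child of $Y$ use its mechanism for class $Y^{(k)}$.

Thus this joint law lies in $Z$. Row-stochastic matrices are Zariski dense among matrices with unit row sums, so the same holds for every such matrix. At positive points of $Z$, the rational identities that define fitting $G$ hold.

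For continuous mechanisms, average them over increasingly fine feature grids. The densities converge uniformly, and the identities pass to the limit.

(ii) Let $Q'_C$ be the functions given by (i) for $q=\Theta'^{-1}U$. As $\Theta'\to\Theta$, they converge to $Q_C$ with all derivatives. We modify the mechanisms so as to match $Q'_C$ for each reachable connected $C$, in order of increasing size.

Let $\tilde Q$ denote the functions (1) at the current stage, and put $h=Q'_C-\tilde Q_C$. By induction, $h$ is a smooth function of $\mathrm{fa}(C)$ that tends to zero with all derivatives. Its integral over any sink $b$ of $C$ vanishes, because the districts of $C\setminus b$ have already been matched.

Expand $h$ in products of Legendre polynomials on $[0,1]$, using class indicators if $Y\in\mathrm{fa}(C)$. Every sink has positive degree in every term. The coefficients $\alpha_j$ decay faster than any power of the degree, and $\sum_j|\alpha_j|^{1/|C|}\to0$.

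Write term $j$ as $\prod_{v\in C}\phi_{jv}$, where $\phi_{jv}$ depends on $\mathrm{fa}(v)$ and $|\phi_{jv}|\le|\alpha_j|^{1/|C|}$. We can arrange that $\int\phi_{jv}\,dx_v=0$. A sink receives its own Legendre factor. A non-sink $v$ receives $\operatorname{sign}(x_v-\tfrac12)$, while one of its children in $C$ receives this sign times the Legendre factor of $v$.

As in Section B.1, take new hidden signs along a spanning tree of $C$, and add $\sum_j\phi_{jv}\prod_{e\ni v}\sigma_{je}$ to the mechanism of $v$. This changes $\tilde Q_S$ to $\tilde Q_S+h\,\tilde Q_{S\setminus C}$ when $C\subseteq S$, and leaves it unchanged otherwise. So $C$ is matched, all earlier matches are preserved, and the $\tilde Q_S$ remain smooth.

For $\Theta'$ near $\Theta$, the mechanisms remain bounded away from zero. Each enlarged hidden cause can be encoded by one uniform variable. After finitely many stages the districts of $V$ are matched, and hence $\tilde Q_V=q$. ∎

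### C.5 Proof of Theorem 4

Each $\Delta_{G'}$ is Lipschitz in supremum norm on bounded sets of functions that are bounded away from zero. Hence $(\Theta,G)$ is feasible with probability tending to one, and on that event the selected graph has complexity at most $c(G)$.

Fix $\delta>0$. Consider the $\Theta'\in\mathcal T$ that satisfy $\Theta'^{-1}U\ge\kappa/2$ and lie at distance at least $\delta$ from every column permutation of $\Theta$. They form a compact set. By Theorem 2(i), the continuous function
$$\min_{G':\,c(G')\le c(G)}\Delta_{G'}(\Theta'^{-1}U)$$
is positive on this set, and is therefore bounded away from zero.

Now $\Theta'^{-1}\hat U\to\Theta'^{-1}U$ in probability, uniformly over $\mathcal T$, and $\eta_n\to0$. So, with probability tending to one, every feasible pair of complexity at most $c(G)$ has its matrix within $\delta$ of a column permutation of $\Theta$. ∎
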